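# Sharp Reference Smoothness for Gradient Adaptive Attitude Tracking Using Vector and Biased Gyro Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how smooth a desired trajectory must be for the adaptive attitude controller of Espíndola and Tang to track its angular velocity. The desired velocity is bounded and continuously differentiable, but its derivative may be unbounded. The undesired attitudes are assumed isolated, and the initial states range over a Lyapunov sublevel set on which the gain conditions hold. First, a concave modulus of continuity $\varpi$ of the desired velocity is shown to guarantee convergence of the velocity error if $\int_0^1\varpi(h)^2h^{-2}dh<\infty$. Then, this condition is shown to be necessary. When it fails, as for the Hölder exponent $1/2$, a single smooth reference whose velocity tends to zero causes nonvanishing velocity bursts from almost every initial state, for every inertia matrix and all admissible gains. Lastly, an added damping gain, nondecreasing in the norm of the desired acceleration, removes the restriction exactly when it grows at least linearly.

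## I. Introduction

Attitude tracking with an unknown inertia matrix is commonly achieved by gradient adaptation of the Slotine–Li type [2]–[4]. Adaptive designs using vector and biased gyro measurements are given in [5], [6], and, without over-parameterization, in [1]. For a bounded desired velocity, the Lyapunov analysis of a gradient law gives bounded and square integrable tracking errors, whatever the desired acceleration is. Convergence is then deduced from Barbalat's lemma, and at this step the acceleration is assumed, explicitly or tacitly, to be bounded. Nevertheless, tracking of arbitrary $C^1$ trajectories is announced in [3], and the absence of smoothness restrictions is listed in [1] as an advantage over [6]. Refinements of Barbalat's lemma [7] do not decide the matter, since they assume regularity of the error rather than of the reference. The regularity that is actually needed does not appear to be known.

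This regularity is determined here for the controller of [1]. Section II recalls the controller, and Section III shows that the desired acceleration acts on the velocity and parameter errors as a rotation of $\mathbb R^9$. Section IV contains the contributions:

- Bounded acceleration is relaxed to an integral test on the modulus of continuity of the desired velocity. Every Hölder exponent above $1/2$ passes the test.
- Whenever the test fails, a reference is constructed whose velocity is tracked from almost no initial state. The reference is independent of the plant and the gains. Unlike classical bursting [8], the failure occurs while the Lyapunov function decreases monotonically.
- Damping proportional to the norm of the desired acceleration needs no smoothness. In contrast, every locally Lipschitz, time-invariant controller that is asymptotically affine in the acceleration fails on some reference of bounded velocity, if it has a stable rest state with a wrong feedforward inertia.

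Section V concludes the note, and two appendices prove the technical lemmas.

Several tools are borrowed. The exponents $1/2$ and $1/3$, and lacunary series with large area, come from Young integration and rough paths [9], [10]. Appendix A uses the argument of the noncommutative sewing lemma [11]. Generating Lie brackets by oscillations and by closure arguments is classical [12], [13], as is regressor-dependent damping [14].

## II. Preliminaries

### A. Notations

Norms are Euclidean or induced, $S(u)v=u\times v$, and $[X,Y]=XY-YX$. The skew-symmetric $9\times9$ matrices form $\mathfrak{so}(9)$. The letter $C$ denotes constants that may change from line to line.

A *modulus* is a continuous, concave, nondecreasing function $\varpi$ on $[0,\infty)$ that vanishes at $0$ and only there. For a vector function $w$, let
$$[w]_\varpi=\sup_{t>s}\frac{\|w(t)-w(s)\|}{\varpi(t-s)}.$$
The matrix $F_1(u)\in\mathbb R^{3\times6}$ is defined by $F_1(u)\vartheta=\Theta u$, where $\vartheta\in\mathbb R^6$ lists the entries of the symmetric matrix $\Theta$.

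### B. Rigid Body, Measurements, and Error Variables

The plant and its measurements are
$$\dot R=RS(\omega),\quad M\dot\omega=S(M\omega)\omega+\tau,\quad v_i=R^Tr_i,\quad \omega_g=\omega+b. \tag{1}$$
Here $r_1,\dots,r_n$ are known unit vectors. The constant bias $b$ and the entries $\theta\in\mathbb R^6$ of $M=M^T>0$ are unknown.

The desired attitude obeys $\dot R_d=R_dS(\omega_d)$. Put $R_e=RR_d^T$ and $v_{d_i}=R_d^Tr_i$. For weights $k_i>0$, define
$$e_R=\tfrac12\sum_i k_i\|v_i-v_{d_i}\|^2,\quad z=\sum_i k_iS(v_i)v_{d_i},\quad J=\sum_i k_iS^T(v_{d_i})S(v_i). \tag{2}$$

Two assumptions are made on these data.

- **Assumption A1:** The matrix $W=-\sum_ik_iS^2(r_i)$ has distinct positive eigenvalues $\lambda_1,\lambda_2,\lambda_3$.
- **Assumption A2:** $\omega_d$ is continuously differentiable and $\|\omega_d(t)\|\le\Omega$ for all $t\ge0$.

By Lemma IV.1 of [1] and its proof,
$$\dot e_R=z^T(\omega-\omega_d),\qquad \dot z=J(\omega-\omega_d)+S(z)\omega_d, \tag{3}$$
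$$\|z\|^2=4e_v^TW^2e_v-4(e_v^TWe_v)^2=4\sum_{0\le i<j\le3}(\lambda_i-\lambda_j)^2e_i^2e_j^2. \tag{4}$$
In (4), $(e_0,e_v)$ is the quaternion of $R_e$, the $e_j$ with $j\ge 1$ are the components of $e_v$ in an eigenbasis of $W$, and $\lambda_0=0$. Thus $z$ vanishes at exactly four values of $R_e$. Near each of them, $\|z\|$ is comparable to the distance from it.

### C. Adaptive Attitude Tracking Controller

Let $\hat\omega=\omega_g-\hat b$, $\omega_r=\omega_d-\lambda_cz$, $\hat\sigma=\hat\omega-\omega_r$, and $g=(\alpha_1I+\alpha_2J^T)z$. The controller is
$$\begin{aligned}
\tau&=Y\hat\theta-K_c\hat\sigma-g-\kappa(\|\dot\omega_d\|)\hat\sigma,\qquad \dot{\hat\theta}=-\Gamma Y^T\hat\sigma,\\
Y&=S(\hat\omega)F_1(\hat\omega)+F_1\big(\dot\omega_d-\lambda_cJ(\hat\omega-\omega_d)-\lambda_cS(z)\omega_d-g\big).
\end{aligned} \tag{5}$$
The added damping $\kappa$ is continuous and nondecreasing, with $\kappa(0)=0$. The controller of [1] is the case $\kappa\equiv0$.

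The bias observer is
$$\begin{aligned}
\hat b&=\mu_b\mathrm{Tanh}(\bar b)-\textstyle\sum_ik_iS^T(v_{f_i})\Lambda_iv_i,\qquad \dot v_{f_i}=\gamma_f(v_i-v_{f_i}),\\
\dot{\bar b}&=\mu_b^{-1}\mathrm{Cosh}^2(\bar b)\big(K_f\hat\omega+\textstyle\sum_ik_iS(\Lambda_iv_i)\dot v_{f_i}-g\big),
\end{aligned} \tag{6}$$
where $K_f=\sum_ik_iS^T(v_{f_i})\Lambda_iS(v_i)$ and the hyperbolic functions act entrywise. The scalar gains are positive, and $K_c,\Gamma,\Lambda_i$ are symmetric positive definite.

Write $\tilde b=\hat b-b$, $\tilde\theta=\hat\theta-\theta$, and $\tilde v_i=v_{f_i}-v_i$. Then $\omega-\omega_d=\hat\sigma+\tilde b-\lambda_cz$, and the closed loop is
$$\begin{aligned}
M\dot{\hat\sigma}&=Y\tilde\theta-\big(K_c+\kappa I+S(\tilde b)M\big)\hat\sigma-S(\hat\sigma)M\tilde b+H\tilde b-g,\\
\dot{\tilde\theta}&=-\Gamma Y^T\hat\sigma,\qquad \dot{\tilde b}=-K_f\tilde b-g,\\
\dot R_e&=R_eS\big(R_d(\omega-\omega_d)\big),\qquad \dot{\tilde v}_i=-\gamma_f\tilde v_i-S(v_i)\omega.
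\end{aligned} \tag{7}$$
Here $H=M(K_f+\lambda_cJ)+S(M\omega_r)-S(\tilde b+\omega_r)M$, and $\kappa$ stands for $\kappa(\|\dot\omega_d\|)$. The Lyapunov function of [1] is
$$V=\tfrac12\hat\sigma^TM\hat\sigma+\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta+\tfrac12\|\tilde b\|^2+\tfrac{\alpha_2}2\|z\|^2+\alpha_1e_R. \tag{8}$$
Given $\bar V,\epsilon_f>0$, let $\mathcal X$ be the open set of states $(R_e,\hat\sigma,\tilde\theta,\tilde b,\tilde v)$ with $V<\bar V$ and $\|\tilde v_i\|<\epsilon_f$ for all $i$.

- **Assumption A3:** $\alpha_1>\alpha_2\sum_ik_i$. Moreover, for some $\lambda_o>0$, the following hold on the closure of $\mathcal X$, for all $R_d$ and all $\|\omega_d\|\le\Omega$:
$$\begin{gathered}
K_f+K_f^T\ge2\lambda_oI,\qquad \lambda_{\min}(K_c)>\frac{\|H\|^2}{4\lambda_o}+\|S(\tilde b)M\|,\\
\gamma_f\epsilon_f>\|\omega\|,\qquad \mu_b>\Big\|\hat b+\sum_ik_iS^T(v_{f_i})\Lambda_iv_i\Big\|.
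\end{gathered} \tag{9}$$

These are the gain conditions of [1], stated on $\mathcal X$, together with a last inequality that keeps $\bar b$ finite. They can be met for any $\bar V$ and $\Omega$ by taking $\epsilon_f$ small and then $K_c,\gamma_f,\mu_b$ large.

*Remark II.1 (A sign in the regressor):* In [1], $g$ is printed inside $Y$ with a plus sign, whereas the error equation derived there requires the minus sign used in (5). The printed sign adds $2Mg$ to the first line of (7). A larger $K_c$ absorbs this term in (10) below, and all subsequent arguments are unchanged.

## III. Error Dynamics

**Lemma III.1 (Convergence without smoothness).** *Under A1–A3, every solution starting in $\mathcal X$ exists and remains in $\mathcal X$ for all $t\ge0$. For some $c_0>0$,*
$$\dot V\le-c_0\big(\|z\|^2+\|\tilde b\|^2+\|\hat\sigma\|^2\big)-\kappa\|\hat\sigma\|^2. \tag{10}$$
*Moreover, $z\to0$ and $\tilde b\to0$.*

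*Proof:* By (3) and (7),
$$\dot V=-\hat\sigma^T\big(K_c+\kappa I+S(\tilde b)M\big)\hat\sigma+\hat\sigma^TH\tilde b-\tilde b^TK_f\tilde b-\lambda_cz^Tg.$$
Since $\|J\|\le\sum_ik_i$, A3 and compactness give (10). The third inequality in (9) prevents $\|\tilde v_i\|$ from reaching $\epsilon_f$, and the fourth bounds $\bar b$. Finally, $z$ and $\tilde b$ are square integrable and have bounded derivatives, so they tend to zero. $\square$

Consequently, $\omega-\omega_d\to0$ if and only if $\hat\sigma\to0$. To study this limit, let
$$\eta=(\eta_1,\eta_2)=(M^{1/2}\hat\sigma,\ \Gamma^{-1/2}\tilde\theta)\in\mathbb R^3\times\mathbb R^6,$$
and let $\Pi$ be the orthogonal projection of $\mathbb R^9$ onto the first factor. Define
$$A(u)=\begin{bmatrix}0&B(u)\\-B^T(u)&0\end{bmatrix},\qquad B(u)=M^{-1/2}F_1(u)\Gamma^{1/2}. \tag{11}$$
The first two equations of (7) become
$$\dot\eta=A(\dot\omega_d)\eta-\kappa\,\mathrm{diag}(M^{-1},0)\eta+f, \tag{12}$$
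where $f$ is a smooth function of the state, $R_d$, and $\omega_d$ only. In particular, $f$ is bounded along solutions.

Let $A:\mathbb R^3\to\mathfrak{so}(9)$ be any linear map, with values $A_1,A_2,A_3$ on the coordinate vectors. For a locally Lipschitz $w$, denote by $\Phi_w(t,s)\in SO(9)$ the transition matrix of $\dot\eta=A(\dot w)\eta$. Let $A^{[2]}$ be the linear map determined by $A^{[2]}(x\times y)=[A(y),A(x)]$. The area swept by $w$ is
$$\mathsf a(t,s)=\tfrac12\int_s^t\big(w(r)-w(s)\big)\times\dot w(r)\,dr. \tag{13}$$
The next lemma is proved in Appendix A.

**Lemma III.2 (Properties of $\Phi_w$ and $A$).** *Let $w$ be continuously differentiable, and write $h=t-s\in(0,1]$.*

1) *With $a=\|A\|\,[w]_\varpi$,*
$$\|\Phi_w(t,s)-I\|\le a\,\varpi(h)+a^2h\int_0^h\frac{\varpi(r)^2}{r^2}\,dr.$$

2) *Suppose that $\beta>1/3$ and that, for all such $s,t$,*
$$\|w(t)-w(s)\|\le Kh^\beta,\qquad\|\mathsf a(t,s)\|\le Kh^{2\beta}. \tag{14}$$
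*Then*
$$\big\|\Phi_w(t,s)-\exp\big(A(w(t)-w(s))+A^{[2]}(\mathsf a(t,s))\big)\big\|\le Ch^{3\beta},$$
*where $C$ depends only on $K$, $\beta$, and a bound on $\|A\|$.*

3) *Let $A$ be given by (11). Only scalar matrices commute with $A_1,A_2,A_3$. The Lie algebra $\mathfrak g$ generated by these matrices satisfies $[\mathfrak g,\mathfrak g]=\mathfrak g$.*

## IV. Smoothness of the Desired Trajectory

This section shows that velocity tracking is governed by the two conditions
$$\int_0^1\frac{\varpi(h)^2}{h^2}\,dh<\infty, \tag{15}$$
$$\liminf_{r\to\infty}\frac{\kappa(r)}r>0. \tag{16}$$

### A. Sufficient Conditions

**Theorem IV.1 (Tracking with unbounded acceleration).** *Under A1–A3, $\omega-\omega_d\to0$ from every initial state in $\mathcal X$ in each of the following cases:*

(i) *$[\omega_d]_\varpi<\infty$ for a modulus satisfying (15);*

(ii) *$w=\omega_d$ satisfies (14) for some $\beta>1/3$;*

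(iii) *$\omega_d$ is uniformly continuous and remains parallel to a fixed vector;*

(iv) *the damping satisfies (16).*

*Proof:* Suppose that $\|\eta_1(t_k)\|\ge2\delta>0$ for some $t_k\to\infty$. By (10),
$$\int_0^\infty(1+\kappa)\|\eta_1\|^2dt<\infty.$$
Hence, for large $k$, there is a last time $s_k<t_k$ with $\|\eta_1(s_k)\|=\delta$, and $s_k\to\infty$. Since $\|\eta_1\|\ge\delta$ on $[s_k,t_k]$,
$$\int_{s_k}^{t_k}(1+\kappa)\,dt\to0.$$
In particular, $t_k-s_k\to0$. Put $\Phi_k=\Phi_{\omega_d}(t_k,s_k)$. Variation of constants in (12) gives $\eta(t_k)-\Phi_k\eta(s_k)\to0$.

In each case, $\Phi_k\to I$. For (i) and (ii), this follows from items 1) and 2) of Lemma III.2. For (iii), $\Phi_k=\exp A(\omega_d(t_k)-\omega_d(s_k))$. For (iv), $r\le C(1+\kappa(r))$ for all $r\ge0$, so
$$\|\Phi_k-I\|\le\|A\|\int_{s_k}^{t_k}\|\dot\omega_d\|\,dt\to0.$$
Therefore $\eta(t_k)-\eta(s_k)\to0$, which contradicts $\|\eta_1(t_k)-\eta_1(s_k)\|\ge\delta$. $\square$

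### B. A Velocity That Is Almost Never Tracked

The construction rests on the following lemma, which is proved in Appendix B.

**Lemma IV.2 (Small signals with a large effect).** *Suppose that (15) and (16) both fail, and let $\epsilon_k>0$, $k\ge1$, be given. There are $C^\infty$ functions $w_k$, supported in intervals $(0,T_k)$, such that*
$$T_k+\|w_k\|_\infty+[w_k]_\varpi+\int\kappa(\|\dot w_k\|)\,dt\le\epsilon_k \tag{17}$$
*and, for every $M$ and $\Gamma$ in (11) and every $\zeta\in\mathbb R^9$,*
$$\limsup_{k\to\infty}\|\Pi\,\Phi_{w_k}(T_k,0)\zeta\|^2\ge\tfrac13\|\zeta\|^2. \tag{18}$$

**Theorem IV.3 (Failure from almost every initial state).** *Suppose that (15) and (16) both fail. Let $\epsilon_0\in(0,\Omega]$, and let $\varphi(t)>0$ tend to infinity. There is a $C^\infty$ function $\omega_d$, depending only on $\varpi,\kappa,\epsilon_0,\varphi$, with the following properties.*

(i) *$\omega_d\to0$, $\|\omega_d\|_\infty\le\epsilon_0$, $[\omega_d]_\varpi\le\epsilon_0$, and $\|\dot\omega_d(t)\|\le\varphi(t)$. Outside a union $\mathcal I$ of intervals of total length at most $\epsilon_0$, $\omega_d=0$ and $R_d=R_d(0)$.*

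(ii) *For every plant and gains satisfying A1 and A3, every $R_d(0)$, and every initial state in $\mathcal X$, the error $\tilde\theta(t)$ has a limit $\tilde\theta_\infty$ as $t\to\infty$ outside $\mathcal I$, and*
$$\tfrac13\,\tilde\theta_\infty^T\Gamma^{-1}\tilde\theta_\infty\le\limsup_{t\to\infty}\omega^TM\omega\le\tilde\theta_\infty^T\Gamma^{-1}\tilde\theta_\infty. \tag{19}$$

(iii) *For each such plant, gains, and $R_d(0)$, the initial states with $\tilde\theta_\infty=0$ have zero Lebesgue measure. Hence $\omega-\omega_d\not\to0$ from almost every initial state in $\mathcal X$.*

*Proof:* Apply Lemma IV.2 with $\epsilon_k=2^{-k-2}\epsilon_0$, and put $\check w_k(t)=w_k(T_k-t)$. The $k$-th block of $\omega_d$ consists of
$$w_k,\quad\check w_k,\quad-w_k,\quad-\check w_k$$
in succession. Place the blocks on disjoint intervals $[t_k,t_k+4T_k]$, where $t_k\to\infty$ is so large that $\|\dot w_k\|_\infty\le\varphi(t)$ for $t\ge t_k$. Let $\mathcal I$ be the union of these intervals, and set $\omega_d=0$ elsewhere.

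The second half of each block is the negative time reversal of the first, so $R_d$ retraces its path. Together with (17), this proves item (i). It also follows from (17) that $p:=(1+\kappa)\mathbf 1_{\mathcal I}$ has integral at most $\epsilon_0$.

To prove item (ii), note that $\omega_d$ retraces its own path within each half of a block. Hence $\Phi_{\omega_d}(t,0)=I$ outside $\mathcal I$. Let
$$\zeta=(\zeta_1,\zeta_2)=\Phi_{\omega_d}(t,0)^T\eta,\qquad\xi=(R_e,\zeta,\tilde b,\tilde v).$$
This change of variables removes $A(\dot\omega_d)\eta$ from (12), and the closed loop becomes
$$\dot\xi=F(\xi)+P(t,\xi). \tag{20}$$
Here $F$ is the smooth closed-loop vector field for the constant reference $R_d(0)$. The term $P$ and its derivative in $\xi$ are bounded by $Cp(t)$ on compact sets.

Outside $\mathcal I$, $\zeta_1=\eta_1$. Thus $\zeta_1$ is square integrable. It is uniformly continuous by (20), and so tends to zero.

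Outside $\mathcal I$, (5) also gives $\|Y\|\le C(\|z\|+\|\hat\sigma\|)$. Therefore
$$\|\dot\zeta_2\|\le C\big(\|z\|^2+\|\hat\sigma\|^2+p\big),$$
which is integrable. It follows that $\zeta\to\zeta_\infty=(0,\Gamma^{-1/2}\tilde\theta_\infty)$ for some $\tilde\theta_\infty$.

Since $\omega_d,z,\tilde b\to0$,
$$\omega^TM\omega=\|\Pi\,\Phi_{\omega_d}(t,0)\zeta_\infty\|^2+o(1).$$
This gives the upper bound in (19). The lower bound follows from (18) at the times $t_k+T_k$.

To prove item (iii), observe that $R_e$ converges to one of the four zeros $R_*$ of $z$. Take local coordinates $x$ centered at $R_*$, and write
$$y=(x,\zeta_1,\tilde b,\tilde v),\qquad q=\zeta_2.$$
The variable $\tilde v$ is the output of a stable filter whose input is bounded in norm by $\|\omega\|\in L^2$. Together with (4) and (10), this shows that $y$ tends to zero and is square integrable on a final time interval.

By (7), the components of $F$ satisfy $F^y(0,q)=0$ and $F^q=O(\|y\|^2)$, and $F^q$ does not depend on $q$.

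The matrix $N=\partial_yF^y(0,0)$ has no eigenvalue on the imaginary axis. Indeed, $\tilde v$ enters the other equations only through $K_f\tilde b$. Thus $N$ is block triangular, with diagonal blocks $-\gamma_fI$ and $N_0$, the latter acting on $(x,\zeta_1,\tilde b)$. The origin is a critical point of $V$. If $V_0$ is the Hessian of $V$ in $(x,\zeta_1,\tilde b)$ there, then (4) and the quadratic terms of (10) give
$$V_0N_0+N_0^TV_0<0.$$
An eigenvector of $N_0$ with an eigenvalue on the imaginary axis would make this Hermitian form vanish, which is impossible.

Let $\delta>0$ be small, and let $T$ satisfy $\int_T^\infty p\,dt\le\delta$. Consider two solutions with the same $y(T)$, both of which satisfy
$$\|y\|_2+\|y\|_\infty+\|q\|_\infty\le\delta,\qquad q\to0, \tag{21}$$
where the norms are taken on $[T,\infty)$. Denote their differences by $\Delta y,\Delta q$, and let $\bar y(t)$ be the sum of their values of $\|y(t)\|$. Then $\Delta\dot y=N\Delta y+u_1+u_2$, and
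$$\begin{aligned}
\|u_1\|&\le C\big(\delta\|\Delta y\|+\bar y\|\Delta q\|\big),\\
\|u_2\|&\le Cp\big(\|\Delta y\|+\|\Delta q\|\big),\\
\|\Delta\dot q\|&\le C\bar y\|\Delta y\|+Cp\big(\|\Delta y\|+\|\Delta q\|\big).
\end{aligned}$$
Put $D=\|\Delta y\|_2+\|\Delta y\|_\infty+\|\Delta q\|_\infty$, which is finite.

The function $\Delta y$ is bounded and vanishes at $T$. Integrating its stable part from $T$ and its unstable part from infinity expresses it as the convolution of $u_1+u_2$ with an exponentially decaying kernel. Hence
$$\|\Delta y\|_2+\|\Delta y\|_\infty\le C\big(\|u_1\|_2+\|u_2\|_1\big)\le C\delta D.$$
Integrating $\Delta\dot q$ from infinity and using the Cauchy–Schwarz inequality gives $\|\Delta q\|_\infty\le C\delta D$. The constants do not depend on $T$ or on small $\delta$. Fix $\delta$ so small that these inequalities force $D=0$.

The time-$T$ states of solutions satisfying (21) therefore form a Borel set with at most one $q$ for each $y$. This set is null by Fubini's theorem. Its preimage at time zero is null too, because the flow is a diffeomorphism onto its image. Every solution with $\tilde\theta_\infty=0$ satisfies (21) for one of the four $R_*$ and all large integers $T$. Taking a countable union proves item (iii). $\square$

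Theorems IV.1 and IV.3 give the following criterion.

**Corollary IV.4 (Exact criterion).** *Assume A1 and A3, and fix a modulus $\varpi$. The velocity error tends to zero for all initial states in $\mathcal X$ and all references satisfying A2 and $[\omega_d]_\varpi<\infty$ if and only if (15) or (16) holds.*

*In particular, for $\kappa\equiv0$, the Hölder exponent $\beta\in(0,1]$ suffices exactly when $\beta>1/2$. A modulus equal to $h^{1/2}|\log h|^{-\gamma}$ near zero suffices exactly when $\gamma>1/2$.*

*Remark IV.5 (Starting on the target):* The measure in item (iii) includes the filter states, whereas [1] sets $\tilde v(0)=0$. The failure also occurs with that initialization. Let $R_e(0)=I$, and let $\hat\sigma(0)$, $\tilde b(0)$, $\tilde v(0)$ vanish. If $\epsilon_0$ and $\tilde\theta(0)$ are small enough for the given plant and gains, then (10) gives the inequality in (21) with $T=0$. The solution with $\tilde\theta(0)=0$ has $V\equiv0$. By the uniqueness just proved, every sufficiently small nonzero $\tilde\theta(0)$ gives $\tilde\theta_\infty\ne0$.

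*Remark IV.6 (Nature of the bursts):* By (19), the peak kinetic energy is asymptotically at least one third of the part of $V$ stored in the residual parameter error. The area of $\omega_d$ does not release this energy by itself, because $[A_i,A_j]$ is block diagonal. In Appendix B, the area rotates $\eta_1$ and $\eta_2$ separately, and a slower oscillation synchronized with that rotation transfers energy between them. The bursts become ever shorter, and $z\to0$ still holds. Which zero of $z$ is approached is not studied here.

### C. Other Controllers

By Theorem IV.1(iv), adding $-\kappa_0\|\dot\omega_d\|\hat\sigma$ to the torque of [1], with any $\kappa_0>0$, gives velocity tracking for every reference satisfying A2. This term is not affine in $\dot\omega_d$. The next result shows that such a feature is unavoidable in a broad class of controllers.

Consider a locally Lipschitz, time-invariant controller with state $x_c\in\mathbb R^m$. Its variables other than $\dot\omega_d$ are collected in $\chi=(x_c,v_1,\dots,v_n,\omega_g,R_d,\omega_d)$. It is called *asymptotically affine* if
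$$\dot x_c=G_c(\chi)\dot\omega_d+o(\|\dot\omega_d\|),\qquad\tau=G_\tau(\chi)\dot\omega_d+o(\|\dot\omega_d\|) \tag{22}$$
as $\|\dot\omega_d\|\to\infty$, uniformly on compact sets of $\chi$, with $G_c,G_\tau$ locally Lipschitz. The matrix $G_\tau$ is its feedforward inertia.

**Theorem IV.7 (Asymptotically affine controllers).** *Suppose that, for a constant $R_d$, the closed loop (1), (22) has a Lyapunov stable equilibrium at which $G_\tau\ne M$. Then, for every $\Omega>0$, there is a $C^\infty$ reference with $\|\omega_d\|\le\Omega$ for which the solution starting at this equilibrium has $\omega-\omega_d\not\to0$.*

*Proof:* Write the closed loop, with state $X=(R,\omega,x_c)$, as
$$\dot X=G(X,R_d,\omega_d)\dot\omega_d+E.$$
For each $\epsilon>0$, the bound $\|E\|\le C_\epsilon+\epsilon\|\dot\omega_d\|$ holds on compact sets of states.

Choose a unit vector $u$ such that $d:=(M^{-1}G_\tau-I)u\ne0$ at the equilibrium. Let $Z(r;X_0)$ solve
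$$\partial_rZ=G(Z,R_d(0),ru)u,\qquad Z(0;X_0)=X_0.$$
When $X_0$ is the equilibrium, the $\omega$-component of $Z$ equals $ru+rd+o(r)$. Hence there are $\rho\in(0,\Omega]$, $\delta>0$, and a neighborhood $\mathcal U$ of the equilibrium with the following property. For $X_0\in\mathcal U$, $Z$ exists for $|r|\le\rho$, and its $\omega$-component at $r=\rho$ differs from $\rho u$ by more than $\delta$. By stability, the forward orbit $\mathcal N$ of a small open ball about the equilibrium is an open, forward invariant subset of $\mathcal U$.

Take a smooth $\phi$ supported in $(0,1)$, with $|\phi|\le1$, $\max\phi=1$, and $\int\phi=0$. The pulse $\omega_d=\rho\phi(t/T)u$ moves $R_d$ by $O(T)$ and returns it exactly. Its total variation is independent of $T$. By Gronwall's inequality, the solution from $X_0\in\mathcal N$ satisfies
$$\sup_{0\le t\le T}\|X(t)-Z(\rho\phi(t/T);X_0)\|\to0\quad\text{as }T\to0.$$
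For small $T$, the velocity error thus exceeds $\delta$ during the pulse, and the state ends in $\mathcal N$. Applying one sufficiently short pulse at each integer time completes the proof. $\square$

*Remark IV.8 (Scope):* An equilibrium has $\omega=0$ and $\tau=0$, so it is an equilibrium for every inertia matrix. If it is stable for two different inertia matrices, Theorem IV.7 applies to at least one of them. The reference in that theorem need not be uniformly continuous. The exact threshold (15) is claimed only for the gradient law (5).

## V. Conclusion

The reference smoothness needed by a gradient adaptive attitude controller was determined under Assumptions A1–A3. Bounded desired acceleration can be relaxed exactly to the integral test (15). When the test fails, a single reference prevents velocity tracking from almost every initial state, for all inertia matrices and admissible gains. Damping that grows linearly with the desired acceleration removes the restriction, while sublinear damping leaves the threshold unchanged.

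## Appendix A: Proof of Lemma III.2

Suppose that $\Psi(t,s)\in SO(9)$ satisfies $\Psi-\Phi_w=O(h^2)$ locally uniformly, with a constant that may depend on $w$. Suppose also that, for the midpoint $m$ of $[s,t]$,
$$\|\Psi(t,s)-\Psi(t,m)\Psi(m,s)\|\le\delta(h).$$
Errors add in products of orthogonal matrices. Hence the products of $\Psi$ over the dyadic partitions of $[s,t]$ converge to $\Phi_w(t,s)$. Comparing consecutive partitions gives
$$\|\Phi_w(t,s)-\Psi(t,s)\|\le\sum_{j\ge0}2^j\delta(2^{-j}h). \tag{23}$$

1) Take $\Psi=\exp A(w(t)-w(s))$. For skew-symmetric $X,Y$,
$$\|e^{X+Y}-e^Ye^X\|\le\tfrac12\|[X,Y]\|\le\|X\|\|Y\|,$$
so $\delta(h)=a^2\varpi(h/2)^2$ is admissible. Since $\varpi$ is nondecreasing,
$$2^j\varpi(2^{-j-1}h)^2\le h\int_{2^{-j-1}h}^{2^{-j}h}\frac{\varpi(r)^2}{r^2}\,dr.$$
The claim follows from (23) and $\|\Psi-I\|\le a\varpi(h)$.

2) Take for $\Psi$ the exponential in the statement. With $x=w(m)-w(s)$ and $y=w(t)-w(m)$,
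$$\mathsf a(t,s)=\mathsf a(t,m)+\mathsf a(m,s)+\tfrac12x\times y.$$
On bounded sets, Taylor expansion gives
$$e^Ye^X=e^{X+Y+[Y,X]/2}+O\big((\|X\|+\|Y\|)^3\big).$$
Apply this to the exponents $X$ of $\Psi(m,s)$ and $Y$ of $\Psi(t,m)$. By (14), they are $O(h^\beta)$, and $[Y,X]=A^{[2]}(x\times y)+O(h^{3\beta})$. Thus $\delta(h)=Ch^{3\beta}$ is admissible. Since $3\beta>1$, (23) gives the claim.

3) If a matrix commutes with all $A(u)$, then so do its block diagonal part, its off-diagonal part, and their transposes.

Let $\mathrm{diag}(X_1,X_2)$ be such a matrix. Put $Z_1=M^{1/2}X_1M^{-1/2}$ and $Z_2=\Gamma^{1/2}X_2\Gamma^{-1/2}$. Then $Z_1F_1(u)=F_1(u)Z_2$ for all $u$. In other words, $Z_1\Theta$ is the symmetric matrix with entries $Z_2\vartheta$, for every symmetric $\Theta$. Taking $\Theta=I$ shows that $Z_1$ is symmetric. It therefore commutes with every symmetric matrix, so $Z_1=cI$ and $Z_2=cI$.

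If $X$ is off-diagonal and commutes with all $A(u)$, then $X^TX$ is block diagonal and hence scalar. Its rank is at most six, so $X=0$.

Finally, let $Z\in\mathfrak g$ be orthogonal to $[\mathfrak g,\mathfrak g]$ in the trace inner product. Then $\langle[Z,X],Y\rangle=\langle Z,[X,Y]\rangle=0$ for all $X,Y\in\mathfrak g$, so $Z$ commutes with $\mathfrak g$. Being scalar and skew-symmetric, it vanishes. $\square$

## Appendix B: Proof of Lemma IV.2

*1) Two consequences of the failure of (15).* First, $\varpi(h)/h\to\infty$ as $h\to0$, since this ratio is monotone and unbounded. Concavity and monotonicity give $\varpi(h)\ge\varpi(h_0)\min\{1,h/h_0\}$. Hence, if $u$ is $K$-Lipschitz and $\|u\|_\infty\le a$, then
$$[u]_\varpi\le\frac{2a}{\varpi(2a/K)}, \tag{24}$$
and the right side tends to zero as $a\to0$ with $K$ fixed.

Second, there are $c_j\ge0$, $j\ge0$, such that
$$\sum_jc_j\min\{1,2^jh\}\le\varpi(h),\qquad\sum_j2^jc_j^2=\infty. \tag{25}$$
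To see this, interpolate $\varpi$ linearly between the points $2^{-j}$, and extend it by a constant beyond $1$. The interpolant is concave and lies below $\varpi$. It equals the first sum in (25) when $2^jc_j$ is its drop in slope at $2^{-j}$. Therefore
$$2^{i/2}\varpi(2^{-i})=\sum_j2^{-|i-j|/2}\,2^{j/2}c_j.$$
The left side is not square summable, because (15) fails. Convolution with a summable sequence preserves square summability, so the second sum in (25) diverges.

*2) Attainable maps.* A *packet* is a Lipschitz function $w:\mathbb R\to\mathbb R^3$ vanishing outside an interval $[0,T]$. Its *size* is $T+[w]_\varpi$. Its *effect* is the map $A\mapsto\Phi_w(T,0)$, defined on all linear $A:\mathbb R^3\to\mathfrak{so}(9)$.

Call a map *attainable* if it is a locally uniform limit of effects of packets whose sizes tend to zero. Under concatenation, effects multiply and sizes are subadditive. Time reversal inverts the effect. The attainable maps thus form a group, which is closed under locally uniform limits.

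*3) The maps $e^{\alpha[A_i,A_j]}$, $\alpha\in\mathbb R$, are attainable.* It suffices to treat $[A_2,A_1]$ with $\alpha>0$. Identify the plane of the first two axes with $\mathbb C$. Fix an arbitrarily small $T=2^{-m}$, and put
$$\rho=2\alpha/T,\qquad\nu_j=2\pi2^j,\qquad E_j(t)=e^{\mathrm i\nu_jt}.$$
For $m\le j_0\le j_1$, define on $[0,T]$
$$w(t)=\sum_{j=j_0}^{j_1}d_j\big(E_j(t)-1\big),\qquad d_j=\delta c_j,$$
where $\delta$ is chosen so that $\sum_jd_j^2\nu_j=\rho$. By (25), $[w]_\varpi\le2\pi\delta$, and $\delta\to0$ as $j_1\to\infty$ with $j_0$ fixed.

The bounds (14) hold on $[0,T]$ with $\beta=1/2$, uniformly in $j_0,j_1$. Indeed, put $m_j=\min\{1,\nu_jh\}$. Since $\sum_jm_j^2/\nu_j\le4h$, the Cauchy–Schwarz inequality gives
$$\sum_jd_jm_j\le2\sqrt{\rho h}.$$
Thus $|w(t)-w(s)|\le4\sqrt{\rho h}$.

The area is directed along the third axis, with component $\frac12\mathrm{Im}\sum_{j,k}d_jd_kI_{jk}$, where
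$$I_{jk}=\int_s^t\overline{\big(E_j(r)-E_j(s)\big)}\,dE_k(r)=\int_s^t\big(E_k(t)-E_k(r)\big)\,d\overline{E_j}(r).$$
Clearly $|I_{jj}|\le2\nu_jh$. For $j\ne k$, $|I_{jk}|\le6m_jm_k$. This follows from the first expression if $\nu_kh\le1$, and from the second if $\nu_jh\le1$. Otherwise it follows by explicit integration, using $\nu_k\le2|\nu_k-\nu_j|$. Summing gives $\|\mathsf a(t,s)\|\le13\rho h$.

Over one period $h_0=2^{-j_0}$, the increment of $w$ is zero and the area is exactly $\rho h_0/2$. Apply item 2) of Lemma III.2 to each of the $T/h_0$ periods. This yields
$$\big\|\Phi_w(T,0)-e^{\alpha[A_2,A_1]}\big\|\le CTh_0^{1/2},$$
where $C$ depends only on $\rho$ and a bound on $\|A\|$. Choosing first $T$, then $j_0$, and then $j_1$ proves the claim.

*4) Higher brackets.* Let $L=L(A)$ be an iterated bracket such that $e^{\alpha L}$ is attainable for every real $\alpha$. Fix $i$, $\alpha\ne0$, $\gamma>0$, and an arbitrarily small $T$. For an integer $N$, put $a=\alpha/(\gamma N)$.

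Consider a trapezoidal wave along the $i$-th axis with $N$ periods in $[0,T]$. Each period has four equal parts: a ramp from $0$ to $a$, a plateau, a ramp back to $0$, and a second plateau. Its Lipschitz constant $4|\alpha|/(\gamma T)$ does not depend on $N$, while its amplitude tends to zero. By (24), its seminorm tends to zero as $N\to\infty$.

On the two plateaus of each period, add packets whose effects approximate $e^{\gamma L}$ and $e^{-\gamma L}$, respectively. For fixed $N$, their total size and total error can be made arbitrarily small. The resulting effect is then arbitrarily close to
$$\big(e^{-\gamma L}e^{-aA_i}e^{\gamma L}e^{aA_i}\big)^N.$$
By the Lie product formula, this converges as $N\to\infty$, locally uniformly in $A$, to
$$\exp\Big(\frac\alpha\gamma\big(A_i-e^{-\gamma L}A_ie^{\gamma L}\big)\Big).$$
This map is therefore attainable. Letting $\gamma\to0$ shows that $e^{\alpha[L,A_i]}$ is attainable. By induction, $e^{\alpha L}$ is attainable for every bracket $L=[\cdots[[A_{i_1},A_{i_2}],A_{i_3}],\dots]$ of length at least two.

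*5) Smoothness and damping.* Let $w$ be a $K$-Lipschitz packet. Since (16) fails, there is $N\ge1$ for which $2T\kappa(NK)/N$ is arbitrarily small. Divide $[0,T]$ into equal cells. Let the time change $\psi$ run at speed $N$ during the first fraction $1/N$ of each cell, and rest during the remainder.

The packet $w\circ\psi$ has the same effect as $w$. The difference $w\circ\psi-w$ is $(N+1)K$-Lipschitz and tends uniformly to zero as the cells shrink. By (24), the size changes arbitrarily little.

Now mollify and shift slightly. This does not increase the seminorm. It changes the derivative arbitrarily little in $L^1$, and hence changes the effect arbitrarily little on bounded sets of $A$. The new derivative is bounded by $NK$ and vanishes outside a set of measure $2T/N$. Its damping integral is thus at most $2T\kappa(NK)/N$.

Every packet also satisfies $\|w\|_\infty\le[w]_\varpi\varpi(T)$. Therefore each attainable map can be approximated by effects of smooth packets for which the left side of (17) is arbitrarily small.

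*6) Choice of the sequence.* The finite products of the maps $e^{\alpha L}$ of step 4), with rational $\alpha$, form a countable group. List its elements as $Q_1,Q_2,\dots$, each repeated infinitely often. Choose a smooth packet $w_k$ that satisfies (17) and whose effect is within $1/k$ of $Q_k$ on $\{\|A\|\le k\}$. This choice involves neither $M$ nor $\Gamma$.

Now fix $A$ as in (11), and let $\mathcal G$ be the closure of $\{Q_k(A)\}$. It is a compact group, and each of its elements is a limit point of $\Phi_{w_k}(T_k,0)$. Define
$$\bar\Pi=\int_{\mathcal G}Q^T\Pi Q\,dQ,$$
using the normalized Haar measure. This matrix commutes with $\mathcal G$, and hence with every bracket $L(A)$ of step 4). These brackets span $[\mathfrak g,\mathfrak g]$. By item 3) of Lemma III.2, $\bar\Pi$ is scalar. Its trace is three, so $\bar\Pi=I/3$. Consequently,
$$\max_{Q\in\mathcal G}\|\Pi Q\zeta\|^2\ge\zeta^T\bar\Pi\zeta=\tfrac13\|\zeta\|^2,$$
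which proves (18). $\square$
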